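\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSet}{\mathtt{R}}
\newcommand{\poly}{\operatorname{poly}}

\title{Maximization of Submodular and Linear Sums Beyond $1 - 1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Let $g$ be a monotone submodular function on $n$ elements, let $\ell$ be a linear function, and let $P$ be a solvable polytope. Feldman's distorted continuous greedy finds a point of $P$ whose value is at least $(1 - 1/e) \cdot g(OPT) + \ell(OPT)$ minus an error term. We replace this error by a gain, and determine how large the gain can be. We obtain $(1 - 1/e + \eps) \cdot g(OPT) + \ell(OPT)$, with no error term, in time $\poly(n) \cdot (1/\eps)^{(e^2/2 + o(1))\eps^2 n}$, and we prove a query lower bound that matches the exponent, including the constant $e^2/2$. In particular, the best coefficient of $g(OPT)$ attainable in polynomial time is $1 - 1/e + \Theta(1/\sqrt{n})$.

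\medskip

\noindent \textbf{Keywords:} submodular maximization, multilinear relaxation, query complexity, curvature
\end{abstract}

\section{Introduction}

Many algorithms for constrained submodular maximization first optimize the multilinear extension of the objective over a polytope, and then round the resulting point. The first step is the same for all constraints, so every improvement in it carries over to many problems. For monotone objectives, the standard tool for this step is the continuous greedy algorithm~\cite{CCPV11}. Its approximation ratio is $1 - 1/e$, and no larger constant can be obtained with polynomially many value queries~\cite{NW78}.

A linear part of the objective need not suffer this loss. Suppose that we wish to maximize $G(x) + \ell(x)$ over a solvable polytope $P$,\footnote{That is, a polytope over which we can maximize any given linear function.} where $G$ is the multilinear extension of a non-negative monotone submodular function $g$, and $\ell$ is a linear function with coefficients of arbitrary signs. Sviridenko, Vondr\'ak and Ward~\cite{SVW17} showed how to get close to $(1 - e^{-1}) \cdot g(OPT) + \ell(OPT)$, where $OPT$ is an optimal integral solution. Their algorithm guesses $\ell(OPT)$. Feldman~\cite{F21} removed the guess by letting the weight of $g$ vary with time. His main theorem gives, in time polynomial in $1/\eps$ and in the size $n$ of the ground set, a point $x \in P$ that with high probability obeys
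\begin{equation} \label{eq:feldman}
	G(x) + \ell(x) \geq (1 - e^{-1}) \cdot g(OPT) + \ell(OPT) - O(\eps) \cdot \max_{u} g(u \mid \varnothing)
	\enspace.
\end{equation}
To the best of our knowledge, this is still the best guarantee stated for the problem. The hardness result of~\cite{NW78} rules out a constant improvement of the coefficient $1 - e^{-1}$ in polynomial time. However, it does not determine how far above $1 - e^{-1}$ a polynomial time algorithm can get, or what a given improvement costs.

\subsection{Our Results}

We answer both questions. Formal statements appear in Section~\ref{sec:preliminaries}.
\begin{itemize}
	\item We give an algorithm whose output obeys $G(x) + \ell(x) \geq (1 - e^{-1} + \eps) \cdot g(OPT) + \ell(OPT)$ and whose running time is $\poly(n) \cdot (1/\eps)^{(e^2/2 + o(1))\eps^2 n}$. This is polynomial for $\eps = C/\sqrt{n}$ and any constant $C$. The algorithm makes no assumption beyond those of~\cite{F21}, and it too optimizes linear functions only over $P$ itself.
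	\item We show that this guarantee requires about $(1/\eps)^{(e^2/2 - o(1))\eps^2 n}$ linear optimizations over $P$, even when $\ell = 0$ and $g$ is a known coverage function.
	\item As a by-product, we get a constant improvement over~\eqref{eq:feldman} in polynomial time when the singleton values of $g$ sum to $d \cdot g(OPT)$ for a bounded $d$. The coefficient is then arbitrarily close to $1 - (1 - 1/d)^d$.
\end{itemize}
The improvement is in the guarantee and not in speed. Even in the polynomial regime, our algorithm is slower than the one of~\cite{F21}.

The algorithm balances two sources of gain. The first is a linear lower bound on $G(x)$, obtained by integrating along a curved path that ends at $x$ and on which larger coordinates start growing earlier. It gives a gain that is roughly inversely proportional to the sum of the marginal values of all the elements. The second is guessing elements of $OPT$, which gives a gain proportional to their marginal values. We guess for as long as $OPT$ contains elements that are valuable relative to the logarithm of the number of trials needed to hit one of them. Once it contains none, the first source suffices, provided that the elements of large marginal value are handled by a linear penalty.

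\subsection{Additional Related Work}

The guarantee~\eqref{eq:feldman} has been adapted to weakly submodular functions~\cite{HFWK19}, to concave rather than linear terms~\cite{MFK21}, and to non-monotone functions~\cite{BoF22,Q22}. For matroid constraints, the ratio $1 - 1/e - \eps$ can now be obtained deterministically~\cite{BF24}, and also without discretization or rounding~\cite{GKSS26}. These works do not raise the coefficient in~\eqref{eq:feldman}.

Both of our sources of gain have precedents for $\ell = 0$. Guessing optimal elements goes back to Nemhauser and Wolsey~\cite{NW78}. For a matroid of rank $k$ it gains $\Omega(1/k)$, which Filmus and Ward~\cite{FW14} used to get a clean ratio of $1 - 1/e$ (such a ratio also appears in~\cite{CCPV11}). Measured continuous greedy~\cite{FNS11} exceeds $1 - 1/e$ on dense down-closed polytopes by running for more than one unit of time. For a cardinality bound $k$ it gives $1 - (1 - k/n)^{n/k}$; see Filmus, Schwartz and Smal~\cite{FSS24}. The better of this ratio and the greedy ratio $1 - (1 - 1/k)^k$ of~\cite{NWF78} is already $1 - 1/e + \Omega(1/\sqrt{n})$, and this special case is the closest earlier result that we know. The argument does not extend to our problem. Even a partition matroid can have both rank $\Omega(n)$ and density $O(1/n)$, and a longer run also scales up the negative part of $\ell$. The expression $1 - (1 - 1/d)^d$ is also the ratio of Ageev and Sviridenko~\cite{AS04} for coverage instances in which every item belongs to at most $d$ sets.

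Averaging marginal values along a path is the idea behind non-oblivious local search~\cite{FW14} and boosted gradient ascent~\cite{ZDCHY22}, both of which use a straight segment. Our path runs the Poisson clocks of~\cite{CCPV07} backwards from $x$. Turning a linear bound into an algorithm by online gradient ascent~\cite{Z03} is a known method, developed in general form by Pedramfar and Aggarwal~\cite{PA24}. The same authors recently proved a lower bound of $\exp(\Omega(\eps^2 n))$ queries for beating $1 - 1/e$ by $\eps$ on continuous DR-submodular functions, and transferred their construction to set functions~\cite{PA26}. Our lower bound has an extra factor of $\ln(1/\eps)$ in the exponent, which it gets by hiding the optimum in the polytope instead of the objective.

\section{Preliminaries} \label{sec:preliminaries}

This section fixes the notation and the model, and then states our results formally.

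Let $\cN$ be a ground set of size $n$. For $g\colon 2^\cN \to \bR$ we write $g(T \mid S) \triangleq g(S \cup T) - g(S)$ and $g(u \mid S) \triangleq g(\{u\} \mid S)$. The function $g$ is \emph{monotone} if these values are non-negative, and \emph{submodular} if $g(u \mid S) \geq g(u \mid T)$ whenever $S \subseteq T$ and $u \notin T$. We denote the characteristic vector of $S$ by $\one_S$. For $y \in [0, 1]^\cN$, the random set $\RSet(y)$ includes each element $u$ independently with probability $y_u$, and the \emph{multilinear extension} of $g$ is $G(y) \triangleq \bE[g(\RSet(y))]$. We use two standard facts about monotone submodular functions:
\begin{equation} \label{eq:standard}
	\bE[g(u \mid \RSet(y))] = (1 - y_u) \cdot \frac{\partial G(y)}{\partial y_u}
	\qquad\text{and}\qquad
	g(S) \leq G(y) + \sum_{u \in S} \bE[g(u \mid \RSet(y))]
	\enspace.
\end{equation}
The first follows from multilinearity, and the second by averaging $g(S) \leq g(R) + \sum_{u \in S} g(u \mid R)$. For $\ell \in \bR^\cN$ we write $\ell(x) = \ell \cdot x$ and $\ell(S) = \ell \cdot \one_S$. Finally, $a^+ \triangleq \max\{a, 0\}$.

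An instance consists of a non-negative monotone submodular function $g$ given by a value oracle, a vector $\ell \in \bR^\cN$, and a non-empty polytope $P \subseteq [0, 1]^\cN$ given by a \emph{linear optimization oracle}. On input $w$, this oracle returns a point of $P$ maximizing $w \cdot x$. A set $S$ is \emph{feasible} if $\one_S \in P$. Running times count oracle calls, elementary operations on real numbers, and uniform random draws. In Theorems~\ref{thm:main} and~\ref{thm:hardness}, $o(1)$ stands for a bounded function of $\eps$ alone that tends to $0$ with $\eps$.

\begin{theorem} \label{thm:main}
There is an algorithm that, given an instance and $\eps \in (0, 1/10]$, runs in time $\poly(n) \cdot (1/\eps)^{(e^2/2 + o(1))\eps^2 n}$ and outputs $x \in P$ such that, with probability at least $1 - e^{-n}$,
\[
	G(x) + \ell(x) \geq (1 - e^{-1} + \eps) \cdot g(S) + \ell(S)
	\qquad \text{for every feasible set $S$.}
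\]
\end{theorem}

\begin{theorem} \label{thm:hardness}
Fix $n$ and $\eps \in (0, 1/10]$. Suppose that an algorithm makes at most $Q$ linear optimization queries, and achieves the guarantee of Theorem~\ref{thm:main} with probability at least $1/2$ on every instance with $n$ elements and $\ell = 0$. Then $Q + 1 \geq \frac{1}{15} \cdot (1/\eps)^{(e^2/2 - o(1))\eps^2 n}$.
\end{theorem}

For $\eps = C/\sqrt{n}$, with $C$ constant and $n$ large, the two bounds are $n^{e^2C^2/4 + O(1)}$ and $n^{e^2C^2/4 - o(1)}$. Hence, the coefficient $1 - e^{-1} + \eps(n)$ is attainable in polynomial time if and only if $\eps(n) = O(1/\sqrt{n})$. The by-product mentioned in the introduction is the following theorem.

\begin{theorem} \label{thm:singletons}
There is an algorithm that, given an instance and $\eps \in (0, 1)$, runs in time $\poly(n, 1/\eps)$ and outputs $x \in P$ such that, with probability at least $1 - e^{-n}$, every feasible set $S$ with $g(S \mid \varnothing) > 0$ obeys
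\[
	G(x) + \ell(x) \geq \left(1 - (1 - 1/d_S)^{d_S} - \eps\right) \cdot g(S) + \ell(S)
	\enspace,
	\quad\text{where}\quad
	d_S \triangleq \frac{\sum_{u \in \cN} g(u \mid \varnothing)}{g(S \mid \varnothing)} \geq 1
	\enspace.
\]
\end{theorem}

When $P$ is a matroid polytope, randomized pipage rounding~\cite{CCPV11} turns $x$ into an independent set $I$ with $\bE[g(I) + \ell(I)] \geq G(x) + \ell(x)$, so the guarantees carry over to sets. Moreover, a normalized monotone submodular function $f$ of curvature $c$ can be written as $g + \ell$ with $g \leq c \cdot f$~\cite{SVW17}. Thus, Theorem~\ref{thm:main} raises the polynomial time ratio for such functions from $1 - c/e - \eps$ to $1 - c/e + \Omega(c/\sqrt{n})$. The polytopes of Theorem~\ref{thm:hardness} are not matroid polytopes. For matroids, Appendix~\ref{app:cardinality} shows that the polynomial time gain of Theorem~\ref{thm:main} is optimal up to a factor of $O(\sqrt{\log n})$, and we leave this factor open.

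From now on we assume $g(\varnothing) = 0$. This is without loss of generality: the coefficients of $g(S)$ above are at most $1$, so a guarantee for $g - g(\varnothing)$ implies the same guarantee for $g$.

\section{Algorithm} \label{sec:algorithm}

This section proves Theorems~\ref{thm:main} and~\ref{thm:singletons}. We first construct a polynomial time solver that can make use of a guessed subset of the optimal solution. Then we show that a suitable subset is cheap to guess.

\subsection{The Solver}

Let $\psi(p) \triangleq (1 - p)^{1/p}$ for $p \in (0, 1]$, and let $\psi(0) \triangleq e^{-1}$. Note that $0 \leq \psi(p) \leq e^{-1}$. For a parameter $\beta \in [-1, e^{-1}]$, define
\[
	\lambda(\beta) \triangleq \max_{p \in [0, 1]} \; p \cdot (\psi(p) - \beta)
	\enspace.
\]
The function $\lambda$ is non-negative and non-increasing. We need two further properties of it, whose elementary proofs are deferred to Appendix~\ref{app:lambda}.

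\begin{lemma} \label{lem:lambda}
(i) If $\beta = e^{-1} - \sigma$, then $\lambda(\beta) \leq e\sigma^2/2$. (ii) For every $d \geq 1$ there is $\beta \in [-1, e^{-1}]$ such that $\beta + d \cdot \lambda(\beta) \leq (1 - 1/d)^d$.
\end{lemma}

Fix $x \in [0, 1]^\cN$. An element $u$ is \emph{active} at time $t \in [-1, 1]$ if $t > \psi(x_u)$. Consider the path
\[
	y_u(x, t) \triangleq
	\begin{cases}
		1 - (1 - x_u) \cdot t^{-x_u} & \text{if $u$ is active at time $t$,} \\
		0 & \text{otherwise.}
	\end{cases}
\]
An active element obeys $t^{x_u} \geq 1 - x_u$, and so $y(x, t) \in [0, 1]^\cN$. Also, $y(x, 1) = x$, and $y(x, t) = \one_\varnothing$ for $t \leq 0$. We collect the marginal values along this path by defining
\[
	\mu_u(x, t) \triangleq \bE[g(u \mid \RSet(y(x, t)))]
	\qquad\text{and}\qquad
	w(x) \triangleq \int_\beta^1 \mu(x, t) \, dt
	\enspace.
\]
The next lemma is the inequality on which the solver rests.

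\begin{lemma} \label{lem:linear}
For every $\beta \in [-1, e^{-1}]$, $x \in [0, 1]^\cN$ and $S \subseteq \cN$,
\[
	G(x) + w(x) \cdot (\one_S - x)
	\geq
	(1 - \beta) \cdot g(S) - \sum_{u \in \cN} x_u (\psi(x_u) - \beta)^+ \cdot g(\{u\})
	\enspace.
\]
\end{lemma}
\begin{proof}
We omit the argument $x$ of $y$ and $\mu$. Let $\Phi(t) \triangleq t \cdot G(y(t))$. The coordinate $y_u(t)$ is continuous, except for a jump at $t = 0$ when $x_u = 1$. Since $G$ is bounded, $\Phi$ is continuous even at $0$. An active element obeys $t \cdot y'_u(t) = x_u(1 - y_u(t))$. Hence, at all but finitely many times, the chain rule and~\eqref{eq:standard} give
\begin{align*}
	\Phi'(t)
	={} &
	G(y(t)) + \sum_{u \text{ active}} x_u \cdot \mu_u(t)\\
	\geq{} &
	g(S) - \mu(t) \cdot (\one_S - x) - \sum_{u \text{ not active}} x_u \cdot g(\{u\})
	\enspace,
\end{align*}
where the inequality also uses $\mu_u(t) \leq g(\{u\})$. We integrate this over $[\beta, 1]$. Within this interval, $u$ is not active for a total time of $(\psi(x_u) - \beta)^+$. It remains to note that $\Phi(1) = G(x)$ and $\Phi(\beta) \geq 0$. The latter holds for $\beta > 0$ because $g$ is non-negative, and for $\beta \leq 0$ because $G(y(\beta)) = g(\varnothing) = 0$.
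\end{proof}

The factor $x_u(\psi(x_u) - \beta)^+$ is at most $\lambda(\beta)$, and it is also at most $(e^{-1} - \beta)x_u$. The second bound is linear in $x$, so it can be absorbed into the linear term. Given a set $X \subseteq \cN$, let $\gamma_u \triangleq (e^{-1} - \beta) \cdot g(\{u\})$ for $u \in X$ and $\gamma_u \triangleq 0$ otherwise, and let
\[
	V(S) \triangleq (1 - \beta) \cdot g(S) + \ell(S) - \lambda(\beta) \sum_{u \in \cN \setminus X} g(\{u\}) - (e^{-1} - \beta) \sum_{u \in S \cap X} g(\{u\})
	\enspace.
\]
We apply the first bound outside $X$ and the second one inside $X$, and then add $\ell(S) - \gamma \cdot (\one_S - x)$ to both sides of Lemma~\ref{lem:linear}. This yields
\begin{equation} \label{eq:penalized}
	G(x) + \ell(x) + (w(x) - \gamma + \ell) \cdot (\one_S - x) \geq V(S)
	\enspace.
\end{equation}
Observe that an element of $X$ is now charged only if it belongs to $S$.

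Online gradient ascent produces points of $P$ for which the inner product in~\eqref{eq:penalized} is, on average, at most a small error. This gives the next lemma, which is proved in Appendix~\ref{app:ascent}. The number $L$ in it will let us compare the outputs of different runs.

\begin{lemma} \label{lem:ascent}
Given $\beta \in [-1, e^{-1}]$, $X \subseteq \cN$ and $\delta, \pi \in (0, 1)$, one can compute in time $\poly(n, 1/\delta, \ln(1/\pi))$ a point $x \in P$ and a number $L$ such that, with probability at least $1 - \pi$, we have $G(x) + \ell(x) \geq L$, and $L \geq V(S) - 5\delta \cdot \max_{u \in \cN} g(\{u\})$ for every feasible set $S$.
\end{lemma}

We now incorporate a guessed set $A$, and at the same time make the error multiplicative. Instead of restricting $P$ to the points that contain $A$, we give the elements of $A$ a linear reward.

\begin{lemma} \label{lem:solver}
There is a procedure $\mathsf{Solve}(A, \delta, \pi)$ that, given $A \subseteq \cN$ and $\delta, \pi \in (0, 1)$, computes in time $\poly(n, 1/\delta, \ln(1/\pi))$ a point $x \in P$ and a number $L$ for which the following holds with probability at least $1 - \pi$. We have $G(x) + \ell(x) \geq L$, and for every feasible $S \supseteq A$, every $\beta \in [-1, e^{-1}]$ and every $\theta \geq 0$,
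\[
	L \geq (1 - 6\delta) g(S) + \ell(S) - \beta \cdot g(S \mid A)
	- \lambda(\beta) \sum_{\substack{u \in \cN \\ g(u \mid A) \leq \theta}} g(u \mid A)
	- (e^{-1} - \beta) \sum_{\substack{u \in S \\ g(u \mid A) > \theta}} g(u \mid A)
	\enspace.
\]
\end{lemma}
\begin{proof}
There are at most $n + 1$ distinct sets of the form $X_\theta = \{u \in \cN : g(u \mid A) > \theta\}$. The procedure goes over all pairs $B, X$ of such sets and all values $\beta' \in [-1, e^{-1}]$ of the form $e^{-1} - i\delta$ with $i$ an integer. For each choice it applies Lemma~\ref{lem:ascent}, with $\beta'$ and $X$, to the functions
\[
	g'(R) \triangleq g(R \setminus B \mid A)
	\qquad\text{and}\qquad
	\ell'(x) \triangleq \ell(x) + \sum_{u \in A} x_u \cdot g(\{u\})
	\enspace.
\]
Note that $g'$ is monotone and submodular, and $g'(\varnothing) = 0$. An output $(x, L')$ gets the score $L = L' + g(A) - \sum_{u \in A} g(\{u\})$. The procedure returns the point with the largest score, together with this score. We split the failure probability $\pi$ equally among the calls, and assume below that none of them fails.

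By submodularity and monotonicity, every set $R$ obeys
\[
	g(R) \geq g(R \cup A) - \sum_{u \in A \setminus R} g(\{u\}) \geq g(A) + g'(R) - \sum_{u \in A \setminus R} g(\{u\})
	\enspace.
\]
Let $G'$ be the multilinear extension of $g'$. Taking the expectation over $R = \RSet(x)$ shows that in every call
\[
	G(x) + \ell(x) \geq G'(x) + \ell'(x) + g(A) - \sum_{u \in A} g(\{u\}) \geq L
	\enspace.
\]

Now fix $S$, $\beta$ and $\theta$, and consider the call with $B = X_{g(S)}$, $X = X_\theta$ and $\beta \leq \beta' < \beta + \delta$. Every $u \in S$ obeys $g(u \mid A) \leq g(S)$, so $S \cap B = \varnothing$ and $g'(S) = g(S \mid A)$. Furthermore, $g'(\{u\}) \leq \min\{g(u \mid A), g(S)\}$ for every $u \in \cN$, and $\ell'(S) = \ell(S) + \sum_{u \in A} g(\{u\})$. The score of this call is therefore at least
\[
	g(A) + (1 - \beta') g(S \mid A) + \ell(S) - \lambda(\beta') \sum_{u \notin X} g(u \mid A) - (e^{-1} - \beta') \sum_{u \in S \cap X} g(u \mid A) - 5\delta \cdot g(S)
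	\enspace.
\]
The first two terms sum to $g(S) - \beta' g(S \mid A) \geq (1 - \delta)g(S) - \beta g(S \mid A)$. The lemma follows since $\lambda(\beta') \leq \lambda(\beta)$ and $e^{-1} - \beta' \leq e^{-1} - \beta$.
\end{proof}

Theorem~\ref{thm:singletons} is the case in which no element is guessed.

\begin{proof}[Proof of Theorem~\ref{thm:singletons}]
Run $\mathsf{Solve}(\varnothing, \eps/6, e^{-n})$, and take $\theta = \max_{u} g(\{u\})$ in Lemma~\ref{lem:solver}. For every $\beta$ we get $G(x) + \ell(x) \geq (1 - \eps - \beta - d_S \cdot \lambda(\beta)) \cdot g(S) + \ell(S)$. Now choose $\beta$ by Lemma~\ref{lem:lambda}(ii).
\end{proof}

\subsection{Guessing Optimal Elements}

Algorithm~\ref{alg:main} runs the solver on the prefixes of uniformly random sequences of elements. It takes a parameter $\eps \in (0, 1/8]$ and uses the values
\[
	\rho \triangleq \frac{\eps}{\ln(1/\eps)}
	\enspace,\qquad
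	\Lambda \triangleq \ln(1/\rho)
	\qquad\text{and}\qquad
	E \triangleq \frac{(e\eps + 2\rho)^2}{2 - 4e\eps} \cdot n\Lambda
	\enspace.
\]
Note that $e\eps < 1/2$ and $\Lambda \geq 1$.

\begin{algorithm}[h]
\caption{\textsf{Random Prefixes}($g, \ell, P, \eps$)} \label{alg:main}
\DontPrintSemicolon
Let $M \gets \lceil n(n + 1)e^E \rceil$ and $\pi \gets e^{-n-1}/(M(n + 1))$.\\
\For{$i = 1$ \KwTo $M$}
{
	Draw $u_1, \dotsc, u_n$ from $\cN$ uniformly and independently.\\
	For each $0 \leq q \leq n$, run $\mathsf{Solve}(\{u_1, \dotsc, u_q\}, \eps^2/6, \pi)$.
}
\Return{the point $x$ of a computed pair $(x, L)$ with the largest $L$}.
\end{algorithm}

For the analysis, fix a feasible set $O$ with $g(O) > 0$. All our guarantees are homogeneous in $(g, \ell)$, so we measure values in units in which $g(O) = 1$. For $A \subseteq O$, let $b_1(A) \geq \dotsb \geq b_{|O|}(A)$ be the values $g(u \mid A)$ of the elements $u \in O$ in sorted order, and let
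\[
	\kappa(A) \triangleq \max_{1 \leq j \leq |O|} \frac{b_j(A)}{\max\{\Lambda, \ln(n/j)\}}
	\enspace.
\]
A random element is one of the best $j$ elements of $O$ with probability $j/n$. Thus, $\kappa(A)$ measures the rate at which one more guess converts the logarithm of the running time into value. By submodularity and monotonicity, $\kappa(A)$ does not increase when $A$ grows. We call a set $A \subseteq O$ \emph{good} if
\begin{equation} \label{eq:good}
	g(A) \geq e\eps
	\qquad\text{or}\qquad
	n\Lambda\kappa(A) \cdot (e\eps + 2\rho - g(A)) \leq 1/2 - g(A)
	\enspace.
\end{equation}
The next two lemmata show that a good set suffices, and that one is likely to be tried.

\begin{lemma} \label{lem:good_suffices}
If $A$ is good and the call $\mathsf{Solve}(A, \eps^2/6, \pi)$ does not fail, then it returns $L \geq 1 - e^{-1} + \eps - \eps^2 + \ell(O)$.
\end{lemma}
\begin{proof}
Let $a = g(A)$. If $a \geq e\eps$, we use Lemma~\ref{lem:solver} with $S = O$ and $\beta = e^{-1}$. Since $\lambda(e^{-1}) = 0$, it gives $L \geq 1 - \eps^2 + \ell(O) - (1 - a)/e$, which is enough.

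Otherwise, the second condition of~\eqref{eq:good} holds. Let $\sigma = 2(\eps - a/e) \in (0, 1/4]$, $\beta = e^{-1} - \sigma$ and $\theta = \Lambda\kappa(A)$. If $b_j(A) > \theta$, then the definition of $\kappa(A)$ forces $\ln(n/j) > \Lambda$. Hence, such an index obeys both $j < \rho n$ and $b_j(A) \leq \kappa(A)\ln(n/j)$. Consequently,
\[
	\sum_{u \in O \,:\, g(u \mid A) > \theta} g(u \mid A)
	\leq
	\kappa(A) \int_0^{\rho n} \ln(n/z) \, dz
	=
	\kappa(A) \cdot \rho n(\Lambda + 1)
	\leq
	2\rho n\theta
	\enspace.
\]
The other sum in Lemma~\ref{lem:solver} is at most $n\theta$. Using Lemma~\ref{lem:lambda}(i) and $e\sigma/2 = e\eps - a$, we get
\begin{align*}
	L + \eps^2 - \ell(O)
	\geq{} &
	1 - (e^{-1} - \sigma)(1 - a) - \frac{e\sigma^2}{2} \cdot n\theta - \sigma \cdot 2\rho n\theta\\
	={} &
	1 - e^{-1} + a/e + \sigma \cdot [1 - a - n\theta(e\eps + 2\rho - a)]\\
	\geq{} &
	1 - e^{-1} + a/e + \sigma/2
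	=
	1 - e^{-1} + \eps
	\enspace,
\end{align*}
where the second inequality is~\eqref{eq:good}.
\end{proof}

\begin{lemma} \label{lem:good_likely}
If $u_1, \dotsc, u_n$ are independent uniform elements of $\cN$, then with probability at least $e^{-E}/n$ one of the sets $\{u_1, \dotsc, u_q\}$, $0 \leq q \leq n$, is a good subset of $O$.
\end{lemma}
\begin{proof}
Consider first a set $A \subseteq O$ that is not good, and let $a = g(A)$. Then $a < e\eps < 1/2$, and the failure of the second condition of~\eqref{eq:good} implies $\kappa(A) > 0$ and
\begin{equation} \label{eq:cost}
	\frac{g(A)}{\kappa(A)}
	\leq
	n\Lambda \cdot \frac{a(e\eps + 2\rho - a)}{1/2 - a}
	\leq
	n\Lambda \cdot \frac{(e\eps + 2\rho)^2/4}{1/2 - e\eps}
	=
	E
	\enspace.
\end{equation}

We may assume that $\varnothing$ is not good. Define an auxiliary random process that starts at $A_0 = \varnothing$. As long as $A_{i-1}$ is not good, the process takes an index $j_i$ attaining the maximum in $\kappa(A_{i-1})$. It then picks $v_i$ uniformly among the $j_i$ elements of $O$ with the largest marginal values with respect to $A_{i-1}$, and sets $A_i = A_{i-1} \cup \{v_i\}$. All ties are broken by a fixed rule. Since $\kappa(A_{i-1}) > 0$, the element $v_i$ has a positive marginal value, so it is new. Since $O$ itself is good, the process stops at a good set after at most $n$ steps.

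Fix a possible outcome $(v_1, \dotsc, v_q)$ of the process. For every $i < q$,
\[
	g(v_i \mid A_{i-1}) \geq \kappa(A_{i-1}) \cdot \ln(n/j_i) \geq \kappa(A_{q-1}) \cdot \ln(n/j_i)
	\enspace.
\]
Summing these inequalities and applying~\eqref{eq:cost} to $A_{q-1}$ gives $\sum_{i < q} \ln(n/j_i) \leq g(A_{q-1})/\kappa(A_{q-1}) \leq E$. Since $j_q \geq 1$, it follows that
\[
	\Pr[(u_1, \dotsc, u_q) = (v_1, \dotsc, v_q)]
	=
	\prod_{i=1}^q \frac{j_i}{n} \cdot \prod_{i=1}^q \frac{1}{j_i}
	\geq
	\frac{e^{-E}}{n} \cdot \prod_{i=1}^q \frac{1}{j_i}
	\enspace.
\]
The last product is the probability of this outcome in the auxiliary process. No outcome is a proper prefix of another, so the events on the left are disjoint. Summing over all outcomes proves the lemma.
\end{proof}

Our main theorem follows by putting the two lemmata together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Denote the parameter of the theorem by $\eps_0$. We may assume $\eps_0 \geq 1/(10n)$, because for $\eps_0 = 1/(10n)$ the claimed running time is already $\poly(n)$. We run Algorithm~\ref{alg:main} with $\eps = \eps_0 + 2\eps_0^2$. Then $\eps \leq 1.2\eps_0 \leq 1/8$, and so $\eps - \eps^2 \geq \eps_0$. As $\eps_0 \to 0$ we have $\eps/\eps_0 \to 1$, $\rho/\eps \to 0$ and $\Lambda/\ln(1/\eps_0) \to 1$. Hence,
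\[
	E = (e^2/2 + o(1)) \cdot \eps_0^2 n \ln(1/\eps_0)
	\enspace.
\]
In particular $\ln(1/\pi) = O(n)$, so each call to $\mathsf{Solve}$ takes $\poly(n)$ time. The total time is $\poly(n) \cdot e^E$, as claimed.

If there is no feasible set, there is nothing more to prove. Otherwise, let $O$ maximize $(1 - e^{-1} + \eps_0) \cdot g(S) + \ell(S)$ among the feasible sets $S$. It suffices to prove the guarantee for $O$. With probability at least $1 - e^{-n-1}$ no call to $\mathsf{Solve}$ fails, and then the value of the output is at least every computed number $L$. If $g(O) = 0$, then Lemma~\ref{lem:solver} with $A = \varnothing$ and $\beta = e^{-1}$ gives $L \geq \ell(O)$, and we are done. If $g(O) > 0$, then by Lemma~\ref{lem:good_likely} the probability that no good set is tried is at most $(1 - e^{-E}/n)^M \leq e^{-n-1}$. When a good set is tried and no call fails, Lemma~\ref{lem:good_suffices} gives the guarantee. The total failure probability is at most $2e^{-n-1} \leq e^{-n}$.
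\end{proof}

\section{Hardness} \label{sec:hardness}

This section proves Theorem~\ref{thm:hardness}. The hard polytope is the convex hull of one hidden integral point and a set of points that are close to uniform in relative entropy. Let
\[
	d \triangleq \left\lceil \frac{1}{e\eps} \right\rceil \geq 4
	\enspace,\qquad
	k \triangleq \left\lfloor \frac{n}{d} \right\rfloor
	\qquad\text{and}\qquad
	\Gamma \triangleq \frac{k(\ln d - 1)}{d} \cdot \left(\frac{1}{2} - \frac{1}{d}\right) - 1
	\enspace.
\]
We will show that $Q + 1 \geq e^\Gamma/2$. This is trivial for $\Gamma < 0$, so we assume $\Gamma \geq 0$, and in particular $k \geq 1$.

Choose disjoint groups $\cN_1, \dotsc, \cN_k \subseteq \cN$ of size $d$, and let $g(S)$ be the number of groups that $S$ intersects. Let $Z$ be the set of vectors that vanish outside the groups and restrict to a probability distribution on each group. For $x \in Z$, define $H(x) \triangleq \sum_u x_u \ln(dx_u)$, where the sum is over the elements of the groups and $0 \ln 0 = 0$. Fix a convex piecewise linear function $h$ with $p\ln(dp) - 1/n \leq h(p) \leq p\ln(dp)$ on $[0, 1]$. The polytope $K \triangleq \{x \in Z : \sum_u h(x_u) \leq \Gamma\}$ obeys
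\begin{equation} \label{eq:sandwich}
	\{x \in Z : H(x) \leq \Gamma\} \subseteq K \subseteq \{x \in Z : H(x) \leq \Gamma + 1\}
	\enspace,
\end{equation}
and it contains the vector that is uniform on every group.

Let $O$ consist of one uniformly random element of each group, chosen independently, and let $P_O$ be the convex hull of $K$ and $\one_O$. Then $O$ is feasible and $g(O) = k$. We say that a vector $w$ \emph{exposes} $O$ if $w \cdot \one_O > \max_{x \in K} w \cdot x$. On a query $w$, the oracle of $P_O$ returns $\one_O$ if $w$ exposes $O$. Otherwise, it returns a maximizer over $K$ that depends only on $w$. The first case is rare, as we show next using the standard entropy argument for large deviations (see~\cite{C84}).

\begin{lemma} \label{lem:expose}
Every fixed vector $w$ exposes $O$ with probability at most $e^{-\Gamma}$.
\end{lemma}
\begin{proof}
Suppose that the event has probability $q > 0$, and let $x \in Z$ be the expectation of $\one_O$ conditioned on it. Then $w \cdot x$ exceeds the maximum of $w$ over $K$. Thus, $x \notin K$, and $H(x) > \Gamma$ by~\eqref{eq:sandwich}. Conditioned on the event, $O$ is uniform over $qd^k$ sets. Its entropy is at most the sum of the entropies of its $k$ elements, so
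\[
	\ln(qd^k) \leq -\sum_u x_u \ln x_u = k \ln d - H(x)
	\enspace.
\]
Therefore, $q \leq e^{-H(x)} \leq e^{-\Gamma}$.
\end{proof}

On the other hand, no point of $K$ is good enough.

\begin{lemma} \label{lem:value}
Every $x \in K$ obeys $G(x) < (1 - e^{-1} + \eps) \cdot k$.
\end{lemma}
\begin{proof}
Let $(p_1, \dotsc, p_d)$ be the restriction of $x$ to one group, and set $z_j = p_j - 1/d$ and $W = \sum_j z_j^2$. The function $\xi(p) \triangleq 1 - (1 - p)e^p = \sum_{i \geq 2} (i - 1)p^i/i!$ has non-negative coefficients that sum to $1$, and the first of them is $1/2$. Thus, $0 \leq \xi(p) \leq (p^2 + p^3)/2 \leq 1$ on $[0, 1]$. Since $\sum_j z_j = 0$ and $z_j \leq 1 - 1/d$,
\[
	\sum_j p_j^2 = \frac{1}{d} + W
	\qquad\text{and}\qquad
	\sum_j p_j^3 = \frac{1}{d^2} + \frac{3W}{d} + \sum_j z_j^3 \leq \frac{1}{d^2} + \left(1 + \frac{2}{d}\right)W
	\enspace.
\]
The contribution of the group to $G(x)$ is therefore
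\begin{align} \label{eq:group}
	1 - \prod_j (1 - p_j)
	={} &
	1 - e^{-1}\prod_j (1 - \xi(p_j))
	\leq
	1 - e^{-1} + e^{-1}\sum_j \xi(p_j)\\ \nonumber
	\leq{} &
	1 - e^{-1} + e^{-1}\left(1 + \frac{1}{d}\right)\left(\frac{1}{2d} + W\right)
	\enspace.
\end{align}

To bound $W$, let $\phi(p) \triangleq p\ln(dp) - p + 1/d$. We have $\phi(1/d) = \phi'(1/d) = 0$ and $\phi''(p) = 1/p$, so Taylor's formula gives
\[
	\phi(p_j) = z_j^2 \cdot \int_0^1 \frac{1 - s}{1/d + sz_j} \, ds
	\enspace.
\]
The integral decreases in $z_j$, and at $z_j = 1 - 1/d$ it equals $\phi(1)/(1 - 1/d)^2 \geq \ln d - 1$. Hence, $(\ln d - 1) \cdot W \leq \sum_j \phi(p_j) = \sum_j p_j\ln(dp_j)$. By~\eqref{eq:sandwich}, the average of $W$ over the groups is at most
\[
	\frac{\Gamma + 1}{k(\ln d - 1)} = \frac{1}{2d} - \frac{1}{d^2}
	\enspace.
\]
Averaging~\eqref{eq:group} over the groups now yields $G(x)/k \leq 1 - e^{-1} + (1 - d^{-2})/(ed) < 1 - e^{-1} + \eps$.
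\end{proof}

It remains to show that an algorithm that does not expose $O$ cannot safely leave $K$.

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
By averaging, we can fix the randomness of the algorithm so that it succeeds with probability at least $1/2$ over $O$. Run it with the above maximizers over $K$ as the answers to its queries. (If it attempts more than $Q$ queries or produces no output, let its output be an arbitrary point of $K$.) Since $g$ does not depend on $O$, this gives at most $Q$ query vectors and an output $x^*$, none of which depends on $O$. If $x^* \notin K$, we add to the list of query vectors a vector $w^*$ with $w^* \cdot x^* > \max_{x \in K} w^* \cdot x$.

Suppose that no vector of the list exposes $O$. Then the algorithm outputs $x^*$ on the instance with the polytope $P_O$ as well. If $x^* \in K$, its value is too small by Lemma~\ref{lem:value}. Otherwise, $w^*$ separates $x^*$ from both $K$ and $\one_O$, so $x^* \notin P_O$. The algorithm fails in both cases, and thus Lemma~\ref{lem:expose} implies $(Q + 1)e^{-\Gamma} \geq 1/2$. Finally, since $k \geq n/d - 1$,
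\[
	\Gamma
	\geq
	\frac{n(\ln d - 1)}{d^2}\left(\frac{1}{2} - \frac{1}{d}\right) - 2
	=
	(e^2/2 - o(1)) \cdot \eps^2 n\ln(1/\eps) - 2
	\enspace,
\]
and the theorem follows because $e^{-2}/2 > 1/15$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:ascent}} \label{app:ascent}

We use online gradient ascent~\cite{Z03}, treating $\ell$ as a fixed composite term~\cite{DSST10} and computing projections by Frank--Wolfe steps as in~\cite{LZ16}. These techniques are standard. We give the details because neither the error nor the number of steps may depend on the magnitude of $\ell$. We start with the projections.

\begin{lemma} \label{lem:projection}
Given $b \in \bR^\cN$ and $\zeta \in (0, 1]$, one can find with $O(n^2/\zeta^2)$ linear optimization queries a point $x = \mathsf{Project}(b, \zeta)$ of $P$ such that $(b - x) \cdot (z - x) \leq \zeta$ for every $z \in P$.
\end{lemma}
\begin{proof}
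Start from a point $x \in P$ maximizing $b \cdot x$. In each step, find $z \in P$ maximizing $(b - x) \cdot z$. Stop if $(b - x) \cdot (z - x) \leq \zeta$, and otherwise replace $x$ by $x + (\zeta/n)(z - x) \in P$. Since $\|z - x\|^2 \leq n$, each replacement increases $b \cdot x - \|x\|^2/2$ by at least $\zeta^2/n - \zeta^2/(2n) = \zeta^2/(2n)$. Initially this quantity is within $n/2$ of its maximum over $P$, so there are at most $n^2/\zeta^2$ replacements.
\end{proof}

If $\max_u g(\{u\}) = 0$, then $g$ is identically zero, and Lemma~\ref{lem:ascent} holds with a maximizer $x$ of $\ell$ and $L = \ell(x)$. Otherwise, we scale $g$ and $\ell$ so that $\max_u g(\{u\}) = 1$, and use Algorithm~\ref{alg:ascent}. Its running time is as claimed, and all its iterates lie in $P$.

\begin{algorithm}[h]
\caption{\textsf{Path Gradient Ascent}($g, \ell, P, \beta, X, \delta, \pi$)} \label{alg:ascent}
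\DontPrintSemicolon
Let $\eta \gets \delta/(4n)$, $\tau \gets \lceil 4n^2/\delta^2 \rceil$ and $r \gets \lceil 2n^2\delta^{-2}\ln(4n\tau/\pi) \rceil$.\\
Let $x^1$ be a point of $P$ maximizing $\ell$.\\
\For{$i = 1$ \KwTo $\tau$}
{
	For each $u \in \cN$, let $\tilde{w}^i_u$ be the average of $r$ independent samples of $(1 - \beta) \cdot g(u \mid \RSet(y(x^i, t)))$, each with its own uniform $t \in [\beta, 1]$.\\
	Let $\tilde{G}_i$ be the average of $r$ independent samples of $g(\RSet(x^i))$.\\
	Let $L_i \gets \tilde{G}_i + \ell(x^i) - \delta$.\\
	Let $x^{i+1} \gets \mathsf{Project}(x^i + \eta(\tilde{w}^i - \gamma + \ell), \eta\delta)$.
}
\Return{a pair $(x^i, L_i)$ with the largest $L_i$}.
\end{algorithm}

The following regret bound holds for every outcome of the sampling.

\begin{lemma} \label{lem:regret}
For every $z \in P$, \ $\tau^{-1}\sum_{i=1}^\tau (\tilde{w}^i - \gamma + \ell) \cdot (z - x^i) \leq 2\delta$.
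\end{lemma}
\begin{proof}
Let $h^i = \tilde{w}^i - \gamma$. Both $\tilde{w}^i$ and $\gamma$ lie in $[0, 2]^\cN$, so $\|h^i\|^2 \leq 4n$. By Lemma~\ref{lem:projection},
\begin{align*}
	\eta(h^i + \ell) \cdot (z - x^{i+1})
	\leq{} &
	(x^{i+1} - x^i) \cdot (z - x^{i+1}) + \eta\delta\\
	={} &
	\tfrac{1}{2}\left(\|z - x^i\|^2 - \|z - x^{i+1}\|^2 - \|x^{i+1} - x^i\|^2\right) + \eta\delta
	\enspace.
\end{align*}
Also, $\eta h^i \cdot (x^{i+1} - x^i) \leq \frac{1}{2}\|x^{i+1} - x^i\|^2 + 2\eta^2 n$. Adding the two inequalities and rearranging gives
\[
	(h^i + \ell) \cdot (z - x^i)
	\leq
	\frac{\|z - x^i\|^2 - \|z - x^{i+1}\|^2}{2\eta} + \ell(x^{i+1}) - \ell(x^i) + 2\eta n + \delta
	\enspace.
\]
The differences telescope when we sum over $i$, and $\ell(x^{\tau+1}) \leq \ell(x^1)$ by the choice of $x^1$. Hence, the average is at most $n/(2\eta\tau) + 2\eta n + \delta \leq 2\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
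Let $\cE$ be the event that $|\tilde{w}^i_u - w_u(x^i)| \leq \delta/n$ and $|\tilde{G}_i - G(x^i)| \leq \delta$ for all $i$ and $u$. By Hoeffding's inequality~\cite{H63}, an average of $r$ independent variables with values in $[0, b]$ deviates from its mean by more than $a$ with probability at most $2e^{-2ra^2/b^2}$. Given $x^i$, the two kinds of samples are unbiased and lie in $[0, 2]$ and $[0, n]$, respectively. Thus, each of the $(n + 1)\tau$ conditions fails with probability at most $2e^{-r\delta^2/(2n^2)} \leq \pi/(2n\tau)$, and $\Pr[\cE] \geq 1 - \pi$.

Assume that $\cE$ holds. Then $G(x^i) + \ell(x^i) - 2\delta \leq L_i \leq G(x^i) + \ell(x^i)$ for every $i$. For a feasible set $S$, Lemma~\ref{lem:regret} with $z = \one_S$ shows that the average of $(w(x^i) - \gamma + \ell) \cdot (\one_S - x^i)$ is at most $3\delta$. By~\eqref{eq:penalized}, some $i$ obeys $G(x^i) + \ell(x^i) \geq V(S) - 3\delta$, and so $\max_i L_i \geq V(S) - 5\delta$.
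\end{proof}

\section{Proof of Lemma~\ref{lem:lambda}} \label{app:lambda}

For part (i), we compare power series. For $p \in [0, 1)$,
\[
	\ln\psi(p) = -1 - \sum_{i \geq 1} \frac{p^i}{i + 1} \leq -1 - \sum_{i \geq 1} \frac{p^i}{i2^i} = -1 + \ln(1 - p/2)
	\enspace.
\]
Thus, $\psi(p) \leq e^{-1}(1 - p/2)$, and this also holds for $p = 1$. Consequently, $p(\psi(p) - \beta) \leq p\sigma - p^2/(2e) \leq e\sigma^2/2$.

For part (ii), let $\chi(r) \triangleq (1 - 1/r)^r = \psi(1/r)$ for $r \geq 1$. For $r > 1$ and $z = 1/(r - 1)$, differentiation with respect to $r$ gives
\[
	(\ln\chi)' = z - \ln(1 + z) \in \left[0, \frac{z^2}{1 + z}\right]
	\qquad\text{and}\qquad
	(\ln\chi)'' = -\frac{z^3}{1 + z}
	\enspace,
\]
where we used $z/(1 + z) \leq \ln(1 + z) \leq z$. Hence, $\chi''/\chi \leq z^4/(1 + z)^2 - z^3/(1 + z) \leq 0$, and $\chi$ is concave and non-decreasing on $[1, \infty)$. Since $\chi(1) = 0$ and $\chi(r) \leq 1 - 1/r \leq r - 1$, the right derivative $s$ of $\chi$ at $d$ lies in $[0, 1]$.

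Let $\beta = \chi(d) - sd \leq e^{-1}$. By concavity, $\chi(r) \leq \beta + sr$ for every $r \geq 1$. Taking $r = 1$ shows that $\beta \geq -s \geq -1$. Taking $r = 1/p$ shows that $p(\psi(p) - \beta) \leq s$ for every $p \in (0, 1]$. Therefore, $\lambda(\beta) \leq s$, and $\beta + d \cdot \lambda(\beta) \leq \chi(d)$. \qed

\section{Hardness for a Cardinality Constraint} \label{app:cardinality}

The following proposition shows that polynomially many value queries cannot give a gain larger than $O(\sqrt{\log n / n})$, even for a uniform matroid. It uses the hidden set method of~\cite{NW78}, and its exponent has the same order as the one in~\cite{PA26}. We include it only to have an explicit bound in which $\eps$ may depend on $n$.

\begin{proposition}
Let $\eps \in (0, 1/10]$, $k = \lfloor \eps n/2 \rfloor \geq 1$, $P = \{x \in [0, 1]^\cN : \sum_u x_u \leq k\}$ and $\ell = 0$. If an algorithm makes at most $Q$ value queries and achieves the guarantee of Theorem~\ref{thm:main} with probability at least $1/2$ for every $g$, then $Q + 4/\eps \geq e^{\eps^2 n/8}/3$.
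\end{proposition}
\begin{proof}
Let $d = 1/\eps$, $\Delta = \eps k/2$ and $k_0 = k - \Delta$. Define a concave non-decreasing function $\bar{f}$ by
\[
	\bar{f}(s) = s \quad \text{for $s \leq \Delta$}
	\qquad\text{and}\qquad
	\bar{f}(s) = k - k_0\left(\left(1 - \frac{s - \Delta}{dk_0}\right)^+\right)^d \quad \text{for $s \geq \Delta$.}
\]
For $a \in [0, k]$ and $b \geq 0$, write $\alpha = (k - a)/k_0$ and $\omega = 1 - b/((d - 1)k_0)$. Let $f(a, b) = k - k_0\alpha\omega^{d-1}$ if $\alpha \leq \omega$, and $f(a, b) = \bar{f}(a + b)$ otherwise. The gradient of $f$ is $(\omega^{d-1}, \alpha\omega^{d-2})$ in the first region, and both its entries are $\bar{f}'(a + b)$ in the second. Since $1 - (a + b - \Delta)/(dk_0) = (\alpha + (d - 1)\omega)/d$, the values and the gradients agree on the boundary $\alpha = \omega$. Thus, both partial derivatives are non-negative and non-increasing in both variables. It follows that for every set $O$ of size $k$, the function $g_O(S) = f(|S \cap O|, |S \setminus O|)$ is monotone and submodular. It obeys $0 = g_O(\varnothing) \leq g_O(S) \leq g_O(O) = k$.

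Choose $O$ uniformly at random, and call $S$ \emph{revealing} if $g_O(S) \neq \bar{f}(|S|)$. A revealing set has $\alpha < \omega$, which implies $|S \cap O| > |S|/d + \Delta/2$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable~\cite{H63}, so $\bE[e^{|S \cap O|}] \leq (1 + (e - 1)k/n)^{|S|} \leq e^{|S|/d}$. Hence, a fixed set is revealing with probability at most $e^{-\Delta/2}$.

Fix the randomness of the algorithm, answer its queries by $\bar{f}(|S|)$, and let $x$ be its output. We may assume $x \in P$. By the union bound and Markov's inequality, with probability at least $1 - (Q + 4/\eps)e^{-\Delta/2}$ over $O$, no query is revealing and $\RSet(x)$ is revealing with probability at most $\eps/4$. In this case the algorithm outputs $x$ on $g_O$ as well. By Jensen's inequality and $(1 - 1/d)^d \geq (1 - \eps)/e$, the value of $x$ is then at most
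\[
	\bar{f}(k) + \frac{\eps k}{4}
	\leq
	k\left(1 - \frac{(1 - \eps/2)(1 - \eps)}{e} + \frac{\eps}{4}\right)
	<
	(1 - e^{-1} + \eps) \cdot k
	\enspace.
\]
Therefore, $(Q + 4/\eps)e^{-\Delta/2} \geq 1/2$, and the proposition follows since $\Delta/2 \geq \eps^2 n/8 - 1/40$.
\end{proof}

\end{document}
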